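# A short proof of a corrected bias theorem for crossvalidation in conditional density estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Fan & Yim (2004) justified crossvalidation for the double-kernel local linear estimator of a conditional density by a theorem. It states that, given the design, each term of the criterion has the same expectation as its target up to $O_P\{1/(nh_1)\}$. We show that the theorem is false as printed and give a short proof of a corrected version. We assume a random sample, bounded kernels with bounded supports, and, near the interval of interest, a bounded conditional density and a continuous positive design density. The bandwidths are nonrandom, with $h_1\to0$, $nh_1/\log n\to\infty$ and $nh_1h_2$ bounded away from zero. The published remainder is then correct if the target is weighted by the empirical distribution of the design. With the design density as weight, a centred average of order $n^{-1/2}$ must be added. Thus the printed statement holds when $nh_1^2$ is bounded, while an example shows that it fails for the usual bandwidths of order $n^{-1/6}$. The proof consists of one deletion inequality and one orthogonal decomposition.

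*Some key words:* Bandwidth selection; Conditional density function; Crossvalidation; Hoeffding decomposition; Local linear regression; Stability.

## 1. Introduction

A conditional density describes features of a response, such as skewness and multimodality, that a regression curve cannot show. Its kernel estimation goes back to Rosenblatt (1969), and Fan et al. (1996) turned the problem into a local linear regression with two bandwidths, $h_1$ for the covariate and $h_2$ for the response. Fan & Yim (2004) proposed choosing both by the least-squares crossvalidation of Rudemo (1982) and Bowman (1984); see also Hall et al. (2004).

The theoretical support for that proposal is Theorem 1 of Fan & Yim (2004), which compares the conditional expectations of the two terms of the criterion with those of the corresponding terms of the integrated squared error. Its proof treats the two terms separately, bounds seven remainders and expands the local design moments. In each case the last step replaces an average over the design points by an integral against the design density. That step is not valid when the design is held fixed, and the resulting statement is false. We know of no other proof and of no published correction.

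The ideas that we use come from the study of crossvalidation through stability under deletion, developed by Rogers & Wagner (1978), Bousquet & Elisseeff (2002) and Kumar et al. (2013). The closest result is Theorem 2 of Bayle et al. (2020), which approximates the crossvalidation error of a stable procedure by an average of independent variables. Up to its constant, our Lemma 2 is a leave-one-out case of that theorem. We prove it in a few lines, using the decomposition of Hoeffding (1948) in the manner of Efron & Stein (1981). O'Connell & Speiser (2026) apply the same decomposition to the variance of crossvalidation, and Zou et al. (2026) give related bounds under stability. Our Lemma 1 rests on the rank-one update of Sherman & Morrison (1950), and plays the role of the equivalent-kernel comparisons of Fan & Yim.

The aim of this paper is to establish what is true in Fan & Yim's theorem, by a simpler argument. Since the printed statement is false, we cannot prove it in full. Under the conditions of § 2, we prove it when $nh_1^2$ is bounded, and prove corrected forms without that restriction. The simplification comes from viewing the two terms as a linear and a quadratic form in one vector of weights, so that a single inequality handles both. Neither a derivative of the design density nor vanishing kernel moments is needed.

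## 2. Local linear estimation of a conditional density

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed. Write $g(y|x)$ for the conditional density, $f$ and $F$ for the density and distribution of $X_i$, and $F_n$ for the empirical distribution of the $X_i$. Fix an interval $[a,b]$ with $a<b$. For kernels $K$ and $W$ and a point $x$, put

$$
u_j=\frac{X_j-x}{h_1},\quad W_j=W(u_j),\quad z_j=(1,u_j)^{\mathrm T},\quad S=\sum_jW_jz_jz_j^{\mathrm T},\quad \xi_j(y)=\frac1{h_2}K\Big(\frac{Y_j-y}{h_2}\Big).
$$

With $e_1=(1,0)^{\mathrm T}$, the double-kernel estimator is

$$
\hat g_h(y|x)=\sum_jw_j\xi_j(y),\qquad w_j=W_je_1^{\mathrm T}S^{-1}z_j. \tag{2·1}
$$

It is taken to be zero when $S$ is singular. A subscript $-i$ or $-ij$ means that the indicated observations are deleted. We impose the following conditions.

*Condition 1.* The kernels $K$ and $W$ are bounded probability densities with bounded supports.

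*Condition 2.* On an open interval $J\supset[a,b]$, the density $f$ is continuous and positive, and $g(y|x)\le M<\infty$ for all $y$ and all $x\in J$.

*Condition 3.* The bandwidths are nonrandom, $h_1\to0$, $nh_1/\log n\to\infty$, and $nh_1h_2$ is bounded away from zero.

Conditions 1 and 2 are among the assumptions of Fan & Yim, with the bound on $g$ understood to be uniform. Their theorem states no conditions on the bandwidths. The logarithm in Condition 3 keeps the smoothing windows from being empty, and the requirement on $nh_1h_2$ keeps the variance of the estimator bounded.

Put $m=nh_1$, and shrink $J$ so that $f$ is bounded away from zero and infinity on it. We have

$$
m^{-1}E(S)=\int(1,u)^{\mathrm T}(1,u)\,W(u)f(x+h_1u)\,du .
$$

Since $W$ is a density, there is a constant $\lambda>0$ such that the eigenvalues of this matrix lie in $[2\lambda,1/(2\lambda)]$ for all $x\in[a,b]$ and all large $n$. We call a sample or subsample *regular at $x$* if the eigenvalues of its matrix $S/m$ lie in $[\lambda,1/\lambda]$.

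The *trimmed* estimator equals (2·1) where the sample is regular and is zero elsewhere. A tilde marks quantities computed from it. Trimming allows us to take unconditional moments, which may be infinite for local linear estimators (Seifert & Gasser, 1996).

## 3. Bias of crossvalidation

### 3·1. *The criterion*

Let $I(x)$ be the indicator of $[a,b]$. The criterion of Fan & Yim is

$$
\mathrm{CV}(h)=\frac1n\sum_{i=1}^nI(X_i)\int\hat g_{h,-i}(y|X_i)^2\,dy-\frac2n\sum_{i=1}^nI(X_i)\,\hat g_{h,-i}(Y_i|X_i).
$$

Let $E_X$ denote expectation given $X_1,\ldots,X_n$, and define

$$
G_1(x)=I(x)\,E_X\!\int\hat g_h(y|x)g(y|x)\,dy,\qquad G_2(x)=I(x)\,E_X\!\int\hat g_h(y|x)^2\,dy .
$$

Given the design, $Y_i$ has density $g(\cdot|X_i)$ and is independent of $\hat g_{h,-i}$. Hence

$$
L_1:=E_X\frac1n\sum_iI(X_i)\,\hat g_{h,-i}(Y_i|X_i)=\frac1n\sum_iG_{1,-i}(X_i), \tag{3·1}
$$

$$
L_2:=E_X\frac1n\sum_iI(X_i)\int\hat g_{h,-i}(y|X_i)^2\,dy=\frac1n\sum_iG_{2,-i}(X_i). \tag{3·2}
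$$

The targets of these two terms are $R_r=\int G_r\,dF$, for $r=1,2$. In this notation, the two assertions of Fan & Yim's theorem are

$$
L_r=R_r+O_P\Big(\frac1{nh_1}\Big)\qquad(r=1,2). \tag{3·3}
$$

### 3·2. *The corrected theorem*

The difficulty with (3·3) is that $L_r$ is an average over the design points, whereas $R_r$ is an integral with respect to $F$. To describe the difference, define the nonrandom function

$$
\phi_r(x)=E\{\tilde G_{r,-1}(x)\},
$$

which depends on $n$ and on the bandwidths. The proof of the next result is in the Appendix.

**Theorem 1.** *Under Conditions 1–3, for $r=1,2$, the functions $\phi_r$ are bounded uniformly in $x$ and in large $n$, and*

$$
L_r=\int G_r\,dF_n+O_P\Big(\frac1{nh_1}\Big), \tag{3·4}
$$

$$
L_r=R_r+\int\phi_r\,d(F_n-F)+O_P\Big(\frac1{nh_1^{1/2}}\Big). \tag{3·5}
$$

*In particular, $L_r-R_r=O_P(n^{-1/2})$, so that (3·3) holds whenever $nh_1^2$ is bounded. For the trimmed estimator, the unconditional expectations satisfy*

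$$
E(\tilde L_r)=E(\tilde R_r)+O(n^{-1}). \tag{3·6}
$$

For $r=1$, the requirement on $nh_1h_2$ is not used.

Each display repairs (3·3) in a different way. Result (3·4) is the conclusion to which Fan & Yim's calculations lead when the invalid step is omitted, and it needs only Lemma 1 and a tail bound. Result (3·5) keeps their target, supplies the missing term and improves the remainder. Result (3·6) shows that the missing term is a fluctuation and contributes nothing to the unconditional bias.

### 3·3. *Consequence for bandwidth selection*

For a distribution $H$, let

$$
\mathrm{ISE}(H)=\iint\{\hat g_h(y|x)-g(y|x)\}^2I(x)\,dy\,dH(x).
$$

Fan & Yim consider both $H=F$ and $H=F_n$. Put $\gamma(x)=I(x)\int g(y|x)^2dy$, and let $\bar\rho$ be the mean of $\mathrm{ISE}(F)$ for the trimmed estimator based on $n-1$ observations.

**Corollary 1.** *Under Conditions 1–3,*

$$
E_X\mathrm{CV}(h)=E_X\mathrm{ISE}(F_n)-\int\gamma\,dF_n+O_P\Big(\frac1{nh_1}\Big), \tag{3·7}
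$$

$$
E_X\mathrm{CV}(h)=E_X\mathrm{ISE}(F)-\int\gamma\,dF_n+O_P\Big(\frac1{nh_1}+h_1\bar\rho\Big). \tag{3·8}
$$

The term $\int\gamma\,dF_n$ does not involve the bandwidths, and $h_1\bar\rho$ is of smaller order than the risk $\bar\rho$. The practical conclusion that Fan & Yim drew from their theorem therefore survives. Like that theorem, our results concern a given sequence of bandwidths. They do not assert that the minimiser of $\mathrm{CV}(h)$ is optimal.

## 4. A counterexample

*Example 1 (Independent response).* Let $X$ be uniform on $(0,1)$, and let $Y$ be independent of $X$ with a bounded density $g$. Take $[a,b]=[1/4,3/4]$ and let $K$ and $W$ be the Epanechnikov kernel. All the hypotheses of the printed theorem hold. Suppose that Condition 3 holds, that $h_2\to0$ and that $nh_1h_2\to\infty$.

Put $\bar g(y)=E\{\xi_1(y)\}$ and $\kappa=\int g^2>0$. Since $\bar g\to g$ in $L^2$, both $\int\bar gg$ and $\int\bar g^2$ tend to $\kappa$. Wherever $S$ is nonsingular the weights sum to one, so that, for such $x\in[a,b]$,

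$$
G_1(x)=\int\bar gg,\qquad G_2(x)=\int\bar g^2+\Big(\frac1{h_2}\int K^2-\int\bar g^2\Big)\sum_jw_j^2 . \tag{4·1}
$$

The failure of (3·3) for $r=1$ can be seen without Theorem 1. With probability tending to one, every window centred in $[a,b]$ contains at least three design points. On that event, exactly,

$$
L_1-R_1=\Big(\frac Nn-\frac12\Big)\int\bar gg ,
$$

where $N\sim\mathrm{Bi}(n,1/2)$ is the number of design points in $[a,b]$.

To cover both values of $r$, note that $\sum_jw_j^2=O(1/m)$ at regular points, by (A·2) below. Then (4·1) and (A·1) give $\phi_r\to\kappa$ uniformly on $[a,b]$. By (3·5) and the central limit theorem,

$$
n^{1/2}(L_r-R_r)\to N(0,\kappa^2/4)\qquad(r=1,2)
$$

in distribution. In this example, therefore, each assertion in (3·3) holds if and only if $nh_1^2$ is bounded. For $h_1=h_2=n^{-1/6}$ the error is of exact order $n^{-1/2}$, whereas (3·3) claims $n^{-5/6}$.

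## Appendix

### *Proofs*

We take $n$ large and write $C$ and $c$ for positive constants that do not depend on $n$ or $x$. The subscript $r$ is dropped when both values are treated together. Since $G$ vanishes outside $[a,b]$, we consider only $x\in[a,b]$. Whenever $W_j>0$, we then have $X_j\in J$ and $\|z_j\|\le C$.

Bernstein's inequality states that a sum of independent centred variables, bounded by $B$ and with total variance $V$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2V+2Bt/3)\}$. For each entry of $S-E(S)$ we have $B\le C$ and $V\le Cm$. Hence $\|S-E(S)\|\le\lambda m/2$ except with probability $Ce^{-cm}$, and by Condition 3

$$
\mathrm{pr}(\text{the sample is not regular at }x)\le n^{-10}. \tag{A·1}
$$

The same bound holds if one or two observations are deleted, or if one design point is placed at $x$, because these operations change $S$ by $O(1)$.

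**Lemma 1.** *Assume Conditions 1–3. If the sample is regular at $x$, then $|G(x)|\le C$. If it is also regular at $x$ after the deletion of observation $i$, then*

$$
|G(x)-G_{-i}(x)|\le CW_i/m .
$$

*The same holds if we start from a subsample of size $n-1$.*

*Proof.* Let $w$ and $w'$ be the weight vectors before and after deletion, with $w_i'=0$. Regularity gives $\|S^{-1}\|\le C/m$ and $\sum_jW_j=e_1^{\mathrm T}Se_1\le Cm$. By (2·1),

$$
|w_j|\le CW_j/m,\qquad \|w\|_1\le C,\qquad \|w\|_\infty\le C/m, \tag{A·2}
$$

and likewise for $w'$. Since $S^{-1}-S_{-i}^{-1}=-W_iS^{-1}z_iz_i^{\mathrm T}S_{-i}^{-1}$, we have $w_j-w_j'=-w_iW_jz_i^{\mathrm T}S_{-i}^{-1}z_j$ for $j\ne i$. Summing over $j$, and including the term $j=i$, we obtain

$$
\|w-w'\|_1\le C|w_i|\le CW_i/m. \tag{A·3}
$$

Now restrict the indices to those with $W_j>0$, and write $G_1=q^{\mathrm T}w$ and $G_2=w^{\mathrm T}Qw$, where

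$$
q_j=E_X\!\int\xi_j(y)g(y|x)\,dy,\qquad Q_{jk}=E_X\!\int\xi_j(y)\xi_k(y)\,dy .
$$

Each $\xi_j$ is a probability density, and $E_X\xi_j(y)\le M$. Hence $0\le q_j\le M$ and, by conditional independence, $0\le Q_{jk}\le M$ for $j\neq k$. Also $Q_{jj}=h_2^{-1}\int K^2$. By (A·2) and Condition 3,

$$
\|Qw\|_\infty\le M\|w\|_1+C\|w\|_\infty/h_2\le C,
$$

and likewise for $w'$. Thus $|G(x)|\le C$. The second assertion follows from (A·3), because

$$
G_1-G_{1,-i}=(w-w')^{\mathrm T}q,\qquad G_2-G_{2,-i}=(w-w')^{\mathrm T}Q(w+w').\qquad\square
$$

*Proof of (3·4).* By (A·1) and a union bound, with probability tending to one the following holds for every $X_i\in[a,b]$: the sample is regular at $X_i$, both with and without observation $i$. On this event, Lemma 1 gives $|G_{-i}(X_i)-G(X_i)|\le C/m$ for all $i$. Averaging over $i$ and using (3·1) and (3·2) proves (3·4). $\square$

To pass from $F_n$ to $F$ we use a second lemma. Let $P_j$ denote integration over $X_j$ alone.

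**Lemma 2.** *Let $Z_1,\ldots,Z_n$ be square-integrable functions of the independent variables $X_1,\ldots,X_n$, with $E(Z_i-P_jZ_i)^2\le\beta^2$ for all $i\ne j$. Then*

$$
T=\frac1n\sum_{i=1}^n\{Z_i-P_iZ_i-E(Z_i|X_i)+E(Z_i)\}
$$

*satisfies $E(T^2)\le2\beta^2$.*

*Proof.* For $A\subset\{1,\ldots,n\}$, put $Z_{i,A}=\prod_{j\in A}(1-P_j)\prod_{j\notin A}P_j\,Z_i$. The $P_j$ are commuting orthogonal projections. Therefore components with different sets $A$ are orthogonal, and

$$
Z_i-P_jZ_i=\sum_{A\ni j}Z_{i,A},\qquad E(Z_i|X_i)-E(Z_i)=Z_{i,\{i\}} .
$$

It follows that $nT=\sum_{|A|\ge2}\sum_{i\in A}Z_{i,A}$. By orthogonality, the Cauchy–Schwarz inequality and the bound $|A|\le2(|A|-1)$,

$$
n^2E(T^2)\le\sum_{|A|\ge2}|A|\sum_{i\in A}E(Z_{i,A}^2)\le2\sum_{i\ne j}\sum_{A\ni i,j}E(Z_{i,A}^2)\le2\sum_{i\ne j}E(Z_i-P_jZ_i)^2\le2n^2\beta^2.\qquad\square
$$

*Proof of (3·5) and (3·6).* By Lemma 1, the trimmed functions, and hence $\phi$, are bounded by $C$. Since $E(W_j)$ and $E(W_j^2)$ are at most $Ch_1$, Lemma 1 and (A·1) also give

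$$
E|\tilde G(x)-\tilde G_{-i}(x)|\le\frac Cn,\qquad E\{\tilde G_{-i}(x)-\tilde G_{-ij}(x)\}^2\le\frac C{n^2h_1}. \tag{A·4}
$$

Take $Z_i=\tilde G_{-i}(X_i)$, whose average is $\tilde L$. Then $P_iZ_i=\int\tilde G_{-i}\,dF$ and $E(Z_i|X_i)=\phi(X_i)$. Among functions not involving $X_j$, the closest to $Z_i$ in mean square is $P_jZ_i$, and $\tilde G_{-ij}(X_i)$ is one such function. By the second bound in (A·4), Lemma 2 therefore applies with $\beta^2=C/(n^2h_1)$. Thus

$$
\tilde L=\frac1n\sum_i\int\tilde G_{-i}\,dF+\int\phi\,d(F_n-F)+T,\qquad E(T)=0,\quad E(T^2)\le\frac C{n^2h_1}.
$$

By the first bound in (A·4), the first term on the right differs from $\tilde R$ by at most $C/n$ in mean absolute value. This proves (3·6), and proves (3·5) for the trimmed estimator.

It remains to remove the trimming. On the event used for (3·4) we have $L=\tilde L$. To compare $R$ with $\tilde R$, let $d$ be the smallest gap between design points in $J$. As $f$ is bounded on $J$, we have $\mathrm{pr}(d<n^{-3})\le C/n$. Wherever $S$ is nonsingular, Cramer's rule gives

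$$
w_j=\frac{W_j\sum_kW_ku_k(u_k-u_j)}{\sum_{k<l}W_kW_l(u_k-u_l)^2}.
$$

For points with positive kernel weight, $|u_k-u_j|\le(h_1/d)(u_k-u_j)^2$, so that $\|w\|_1\le Ch_1/d$. If $d\ge n^{-3}$, the bounds on $q$ and $Q$ in the proof of Lemma 1 now yield $|G_1|\le Cn^3$ and $|G_2|\le Cn^6(1+1/h_2)\le Cn^7$ throughout $[a,b]$. Hence, with probability tending to one,

$$
|R-\tilde R|\le Cn^7\,F\{x\in[a,b]:\text{the sample is not regular at }x\}.
$$

The right-hand side has mean $O(n^{-3})$ by (A·1), and (3·5) follows.

Finally, $\int\phi\,d(F_n-F)$ has mean zero and variance at most $C/n$, and $nh_1\to\infty$. Therefore $L-R=O_P(n^{-1/2})$, which is $O_P\{1/(nh_1)\}$ when $nh_1^2$ is bounded. $\square$

*Proof of (3·7) and (3·8).* We have $E_X\mathrm{CV}(h)=L_2-2L_1$ and $E_X\mathrm{ISE}(H)=\int(G_2-2G_1+\gamma)\,dH$ for $H=F$ or $F_n$. Thus (3·7) follows from (3·4).

For (3·8), put

$$
\rho(x)=\phi_2(x)-2\phi_1(x)+\gamma(x)=I(x)\,E\int\{\tilde g_{h,-1}(y|x)-g(y|x)\}^2dy,
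$$

so that $0\le\rho\le C$ and $\int\rho\,dF=\bar\rho$. By (3·5),

$$
E_X\mathrm{CV}(h)=E_X\mathrm{ISE}(F)-\int\gamma\,dF_n+\int\rho\,d(F_n-F)+O_P\Big(\frac1{nh_1^{1/2}}\Big).
$$

The last integral has mean zero and variance at most $C\bar\rho/n$. Since $(\bar\rho/n)^{1/2}\le h_1\bar\rho+1/(nh_1)$, we obtain (3·8). $\square$
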